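\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\deq}{\triangleq}
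\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cell}{\operatorname{cell}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Adversarial Bandit $k$-Median and $k$-Means:\\ Learning a Compressed Swap Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider metric clustering as an adversarial bandit problem. In each round the learner opens at most $k$ of $n$ candidate centers and observes one number, the cost of serving clients that it never sees. We give a randomized polynomial-time algorithm whose expected total $k$-median cost over $T$ rounds is at most $8$ times the cost of the best fixed centers, plus $O(n^2k^2\log T)$. The same bound holds, with a different constant, for $k$-means and for every fixed power of the distance. To our knowledge, earlier constant-factor guarantees under bandit feedback required either i.i.d.\ clients or a known list of all client locations.

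The algorithm learns a swap policy for local search, building on the policy compression that Wan and Zhang introduced for submodular bandits. Their exchanges delete a uniformly random element, which is too costly in clustering. We construct a different family of swap policies, indexed by the points of the $k$-median assignment polytope, in which a transport plan between Voronoi cells decides which center is deleted. The progress of these policies is bounded by a linear loss, and exploring to estimate this loss can be paid for out of the loss itself.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

Representing a population by a few points is a basic task of unsupervised learning. In center-based clustering, one chooses $k$ centers in a metric space, and every client pays a power of its distance to the nearest center. The first power gives $k$-median and the second gives $k$-means. The same objectives describe the choice of prototypes, codebooks and service locations.

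The offline problem is well understood. Constant approximation factors follow from linear programming \citep{charikar2002} and from local search, where single swaps give the factor $5$ for $k$-median \citep{arya2004} and a constant for every fixed power \citep{kanungo2004,gupta2008}. Factors below $1+2/e$ are hard to achieve for $k$-median \citep{jain2002}, and a recent preprint gives an algorithm that approaches this threshold \citep{openai2026}.

Often the centers must be chosen repeatedly, before the clients arrive, and the clients remain hidden afterwards. A recommender knows how similar its items are to each other, but after displaying $k$ of them it learns only how satisfied the user was. An operator who activates $k$ servers may see only the aggregate latency. These are bandit problems: the learner selects a set $S_t$ of centers and observes just its cost $c_t(S_t)$. When the population changes unpredictably, the natural goal is a total cost within a constant factor of the best fixed set in hindsight, up to a small additive term.

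Such guarantees are known under each of three additional assumptions. If the clients are revealed after every round, one can learn a fractional solution and round it \citep{fotakis2021,hebbar2026}. If all possible client locations form a known list of polynomial size, the loss is linear in their weights, and the reduction of \citet{kakade2009} gives approximate regret of order $T^{2/3}$ under bandit feedback. If the losses are i.i.d., local search can be run on empirical averages. This last result is due to \citet{benade2026}, who asked whether offline local search can be converted into bandit algorithms. For $k$-median they obtain essentially the factor $5$, with an additive term of order $\log^3T$.

None of these methods covers hidden, adversarial clients. Averaging has no meaning when the loss changes in every round. The gradient of the fractional cost depends on where the clients are. The losses also admit no small linear representation: even when the candidates are equidistant, they can span a space of dimension $\binom nk$ (Appendix~\ref{app:lower}). This leaves the following question.
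\begin{quote}
\emph{Can a polynomial-time learner that opens at most $k$ centers, and sees only its own cost, stay within a constant factor of the best clustering on every sequence of clients?}
\end{quote}
We show that it can, with an additive term that is logarithmic in the horizon. Our starting point is the algorithm of \citet{wanzhang2026} for bandit submodular maximization over a matroid. They regard each comparator as a state-dependent exchange policy for a random walk, and compress a mixture of exponentially many such policies into one fractional point. We carry this idea over to cost minimization in a metric space, where the policies, their compression and the estimator all have to be designed anew.

\paragraph{Main result.}
The model is defined in Section~\ref{sec:prelim}. Losses lie in $[0,1]$, and the learner knows the distances between candidates but nothing about the clients. The following statement summarizes Theorem~\ref{thm:main}.

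\begin{theorem}
\label{thm:intro}
Fix $p\ge1$, and let $2\le k\le n$ and $T\ge2$. There is a randomized algorithm that opens at most $k$ centers per round, observes only their cost, uses $\operatorname{poly}(n)\log T$ arithmetic operations per round, and satisfies
\[
\E\left[\sum_{t=1}^Tc_t(S_t)\right]
\le
C_p\min_{|O|=k}\sum_{t=1}^Tc_t(O)+O_p\!\left(n^2k^2\log T\right)
\]
for every sequence of clustering losses with power $p$. The factor $C_p$ depends only on $p$. For $k$-median one may take $C_1=8$, or any constant larger than $29/4$.
\end{theorem}

Some approximation factor is unavoidable. With factor one, even a computationally unbounded learner cannot have regret $\operatorname{poly}(n)T^{1-\Omega(1)}$. For any factor, the additive term must be at least linear in $n$ when $n\ge2k$ and $T\ge n$. Both facts are proved in Proposition~\ref{prop:lower}. We do not determine the best factor. In particular, ours is larger than the factor $5$ that \citet{benade2026} obtain for i.i.d.\ losses, and their method does not need the distances between candidates.

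\subsection{Technical Overview}
\label{sec:overview}

The analysis of local search exhibits, for every current solution $A$ and comparator $O$, weighted test swaps whose total change in cost is at most $\alpha c(O)-\beta c(A)$. If the weights are used as the rates of a random walk, then the expected change is zero at stationarity, so $\E[c(A)]\le(\alpha/\beta)c(O)$. The rates depend on $A$, $O$ and the metric, but not on the clients. Thus one swap policy works for all rounds at once, and it suffices to compete with that policy. There are $\binom nk$ such policies, too many to treat as separate experts.

\paragraph{Why uniform deletion fails.}
In the work of \citet{wanzhang2026}, every policy deletes a uniformly random element, so a mixture of policies is described by its insertion marginal. In clustering, deleting the only center of an isolated cluster can cost arbitrarily more than the optimum. The classical test swaps avoid this by distinguishing whether the Voronoi cell of a current center contains zero, one or several centers of $O$. These three events are not linear in the incidence vector of $O$, and they must be evaluated for exponentially many possible cells.

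\paragraph{Compressing into the assignment polytope.}
We use a different test. Let $\sigma(u)$ be the center of $O$ nearest to a candidate $u$. If $\sigma(u)$ lies in the cell of a current center $u$, then $u$ moves to $\sigma(u)$. Otherwise $u$ offers its slot to the centers of $O$ that no such move inserts. The map $\sigma$ does not depend on the current solution. The offers and the requests are therefore linear in the variables of the usual $k$-median linear program, and they balance at every fractional solution. We learn a point of this polytope. The linear objective of the program is never used.

\paragraph{Transport between cells.}
The new test can mark a center for deletion even though its cell contains centers of $O$. Deleting it may then cost twice as much as inserting them gains. The harm disappears if the deletion is paired with an insertion in the same cell. We therefore construct a transport plan that serves enough of each cell's requests from its own slot, and spreads the remainder over cells with unused offers. With this plan held fixed, the drift of the walk is bounded by a linear function whose value at every comparator is at most $\alpha c(O)-\beta c(A)$.

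\paragraph{Exploring at the rates of the policy.}
Following the leave-one-out principle of \citet{wanzhang2026}, we measure an insertion after its deletion has been made, so no query has more than $k$ centers. We use no separate exploration rounds. Each neighbor of $A$ is played with probability proportional to its coefficient in the linear loss. The expected cost of exploring is then a fixed multiple of that loss, and the local norm of the estimate is $O(k)$ times the cost just paid. A logarithmic barrier turns these two facts into the $\log T$ bound.

\subsection{Related Work}

\paragraph{Local search for clustering.}
The single-swap analysis is due to \citet{arya2004}, and its $k$-means version to \citet{kanungo2004}. We use the reassignment inequality from this line of work in the form given by \citet{gupta2008}. Exchanging a center for the nearest optimal center that it captures also appears in the facility-location analyses of \citet{arya2004} and \citet{gupta2008}. The additional requirement here is that the test swaps be linear in a state-independent description of the comparator.

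\paragraph{Online clustering with full information.}
\citet{cohenaddad2021} obtain $(1+\eps)$-regret of order $\sqrt T$ for Euclidean $k$-means, in time exponential in $k$ and the dimension. \citet{bhattacharjee2023} give an efficient algorithm with $k\operatorname{polylog}T$ centers. \citet{fotakis2021} and \citet{hebbar2026} combine online convex optimization with rounding, and the latter allow the metric to be revealed gradually. All of these algorithms observe the clients.

\paragraph{Bandits with approximate benchmarks.}
Subtracting a clustering loss from a constant gives a monotone submodular reward, to which the algorithms of \citet{streeter2008}, \citet{pasteris2024} and \citet{wanzhang2026} apply. A factor $1-1/e$ on this reward, however, permits a cost linear in $T$ even when the optimum costs nothing. The walk used by \citet{wanzhang2026} is that of \citet{ganz2026}. The recent preprint \citet{feasible2026} uses feasible linearizations for reward maximization and obtains horizon-independent bounds at slightly reduced factors.

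\paragraph{Tools from online learning.}
Playing the stationary distribution of a learned Markov chain goes back to reductions for swap regret \citep{blum2007}. Barrier regularization for linear bandits is due to \citet{abernethy2008}. \citet{foster2016} showed that, for multi-armed bandits, the logarithmic barrier trades a small multiplicative loss for a logarithmic additive term. Our last step makes the same trade.

\subsection{Paper Organization}

Section~\ref{sec:prelim} states the model. Section~\ref{sec:walk} analyzes a randomly stopped swap walk with arbitrary rates, and Section~\ref{sec:balanced} constructs the rates from a fractional assignment. Section~\ref{sec:algorithm} gives the learner and proves its guarantee. Appendix~\ref{app:lower} contains the lower bounds.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Clustering losses.}
Let $(\X,d)$ be a metric space and let $\U\subseteq\X$ be a set of $n$ candidate centers. Fix $p\ge1$ and $2\le k\le n$; the case $k=1$ is a multi-armed bandit. Write $d(v,S)\deq\min_{a\in S}d(v,a)$. A \emph{clustering loss} is a function
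\[
c(S)=\sum_{v}w_v\,d(v,S)^p,
\qquad \varnothing\ne S\subseteq\U,
\]
with values in $[0,1]$, where $v$ ranges over finitely many clients in $\X$ and $w_v\ge0$. Adding centers never increases $c$.

\paragraph{Bandit protocol.}
The learner knows $k$, $p$, $T$ and the restriction of $d$ to $\U$. An adversary chooses clustering losses $c_1,\ldots,c_T$ in advance, each with its own clients and weights. In round $t$ the learner plays a nonempty $S_t\subseteq\U$ with $|S_t|\le k$, pays $c_t(S_t)$, and observes nothing else. For $C\ge1$, define
\[
\OPT\deq\min_{O\subseteq\U,\ |O|=k}\ \sum_{t=1}^Tc_t(O),
\qquad
\Reg_C(T)\deq\E\left[\sum_{t=1}^Tc_t(S_t)\right]-C\cdot\OPT.
\]

\paragraph{Configurations and cells.}
A \emph{configuration} is a tuple $A=(a_1,\ldots,a_k)\in\U^k$, with repetitions allowed. Its indices $i\in[k]$ are called \emph{slots}. The tuple $A^{i\to j}$ has $j$ in place of $a_i$, and $A^{-i}$ omits slot $i$. A tuple is played and evaluated as the set of its entries. Since $k\ge2$, each of $A$, $A^{i\to j}$ and $A^{-i}$ is a feasible action.

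For $j\in\U$, let $\cell(j)$ be the least slot $i$ that minimizes $d(j,a_i)$. The \emph{cells} $V_i\deq\{j\in\U:\cell(j)=i\}$ partition $\U$, and some of them may be empty. Their dependence on $A$ is left implicit. Finally, $y_+\deq\max\{y,0\}$, and logarithms are natural.

\section{Swap Walks with General Rates}
\label{sec:walk}

A \emph{swap rule} assigns to each configuration $A$ a nonnegative matrix $Q_A\in\R^{[k]\times\U}$ whose entries sum to at most $k$. One step of the associated walk moves from $A$ to $A^{i\to j}$ with probability $Q_A(i,j)/k$, and stays at $A$ with the remaining probability. The \emph{drift} of a loss $c$ is
\begin{equation}
\cL c(A)\deq\sum_{i\in[k]}\sum_{j\in\U}Q_A(i,j)\bigl(c(A^{i\to j})-c(A)\bigr).
\label{eq:drift}
\end{equation}
The drift has mean zero under a stationary distribution. We have no bound on the mixing time, but a one-sided multiplicative version of this identity is enough, and a short walk provides it.

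\paragraph{Random stopping.}
For $\theta\in(0,1)$, set $\tau\deq\theta/k$ and $L\deq\lceil\tau^{-1}\log(kT)\rceil$. Define a probability distribution on $\{0,\ldots,L\}$ by
\begin{equation}
\mu_0\deq(1-\tau)^L,
\qquad
\mu_s\deq\tau(1-\tau)^{L-s}\quad(1\le s\le L).
\label{eq:stopping}
\end{equation}
The \emph{stopped walk} starts from a fixed configuration, draws $N\sim\mu$ independently of its moves, and returns its state after $N$ steps. It never evaluates a loss.

\begin{lemma}
\label{lem:walk}
For every swap rule and every clustering loss $c$, the output $A$ of the stopped walk satisfies
\[
\E[\cL c(A)]\ge-\theta\,\E[c(A)]-\frac1T.
\]
\end{lemma}

\begin{proof}
Let $f_s\in[0,1]$ be the expected loss after $s$ steps. The expected drift at that time is $k(f_{s+1}-f_s)$. Summation by parts gives
\[
\frac1k\E[\cL c(A)]
=\sum_{s=0}^L\mu_s(f_{s+1}-f_s)
=\mu_Lf_{L+1}-\mu_0f_0+\sum_{s=1}^L(\mu_{s-1}-\mu_s)f_s.
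\]
By \eqref{eq:stopping}, $\mu_{s-1}\ge(1-\tau)\mu_s$ for $1\le s\le L$. Hence the right-hand side is at least $-\mu_0-\tau\E[c(A)]$. Multiply by $k$ and use $k\mu_0\le ke^{-\tau L}\le1/T$.
\end{proof}

\section{Exchanges Balanced across Voronoi Cells}
\label{sec:balanced}

We now define the space in which the learner works and attach a swap rule to each of its points.

\begin{definition}[Assignment polytope]
\label{def:polytope}
Let $\K\subset\R^{2n^2}$ consist of the pairs $z=(P,Y)$ of nonnegative $\U\times\U$ matrices such that, for all $u,u',j\in\U$,
\[
\sum_{j'\in\U}P_{uj'}=1,
\qquad
\sum_{j'\in\U}Y_{uj'}=k-1,
\qquad
P_{uj}+Y_{uj}=P_{u'j}+Y_{u'j}.
\]
Write $x_j$ for the common value of $P_{uj}+Y_{uj}$, so that $\sum_jx_j=k$.
\end{definition}

Thus $x$ opens $k$ fractional centers, $P$ assigns each \emph{candidate} to them, and $Y$ holds the slacks of the constraints $P_{uj}\le x_j$. Given a configuration $A$, define the \emph{offer} and the \emph{request} of slot $i$ by
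\begin{equation}
q_i(z)\deq\sum_{j\notin V_i}P_{a_ij},
\qquad
m_i(z)\deq\sum_{j\in V_i}Y_{a_ij}.
\label{eq:offer-request}
\end{equation}

\begin{lemma}
\label{lem:balance}
For every configuration and every $z\in\K$, we have $0\le q_i(z)\le1$ and
\[
\sum_im_i(z)=\sum_iq_i(z)\le k.
\]
\end{lemma}

\begin{proof}
Each row of $P$ is a probability vector, which gives the range of $q_i$ and the identity $\sum_{j\in V_i}P_{a_ij}=1-q_i(z)$. Therefore $m_i(z)-q_i(z)=\sum_{j\in V_i}x_j-1$. These differences sum to $k-k=0$.
\end{proof}

The next theorem routes requests to slots. The entry $R_{ih}$ will be the probability that an insertion requested by cell $h$ overwrites slot $i$. For $\eps\in(0,1/4]$, put
\[
\kappa\deq\frac{(1+\eps)^2}{4\eps},
\]
and note that $\kappa\ge1+\eps$.

\begin{theorem}
\label{thm:transport}
Let $q,m\in\R_{\ge0}^k$ have equal sums. In $O(k^2)$ operations one can compute a nonnegative $k\times k$ matrix $R$ with unit column sums, and vectors $\lambda,\nu\in[0,\kappa]^k$, such that for every $i$,
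\begin{align}
\sum_hR_{ih}m_h&\le\lambda_iq_i-\nu_im_i,
\label{eq:load}\\
\lambda_i-\nu_i-R_{ii}&\le\eps.
\label{eq:diagonal}
\end{align}
\end{theorem}

\begin{proof}
Call $i$ a \emph{donor} if $m_i\le q_i$, and a \emph{receiver} otherwise. Define
\[
\begin{array}{llll}
\pi_i\deq1,&\lambda_i\deq\kappa,&\nu_i\deq\kappa-1&\text{for a donor},\\[0.4em]
\pi_i\deq\min\left\{1,\dfrac{\eps q_i}{m_i-q_i}\right\},\quad&\lambda_i\deq\pi_i+\eps,\quad&\nu_i\deq0&\text{for a receiver}.
\end{array}
\]
Both $\lambda_i$ and $\nu_i$ lie in $[0,\kappa]$. Let
$\Sigma\deq\sum_i(q_i-m_i)_+=\sum_i(m_i-q_i)_+$. If $\Sigma=0$, then $q=m$, and the identity matrix satisfies both conditions. Otherwise set
\[
R_{ih}\deq\pi_h\ind\{i=h\}+(1-\pi_h)\frac{(q_i-m_i)_+}{\Sigma}.
\]
Each column sums to one. Since $R_{ii}\ge\pi_i$, condition \eqref{eq:diagonal} holds for both kinds of slot.

For a receiver $i$, the left-hand side of \eqref{eq:load} is
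\[
\pi_im_i=\pi_iq_i+\pi_i(m_i-q_i)\le(\pi_i+\eps)q_i,
\]
as required. For donors, we first show that every receiver $h$ satisfies
\begin{equation}
(1-\pi_h)m_h\le\kappa(m_h-q_h).
\label{eq:export}
\end{equation}
This is clear when $\pi_h=1$. Otherwise let $y\deq q_h/(m_h-q_h)$, so that $\pi_h=\eps y$. The inequality of arithmetic and geometric means gives
\[
\frac{(1-\pi_h)m_h}{m_h-q_h}
=\frac{(1-\eps y)(\eps+\eps y)}{\eps}
\le\frac{(1+\eps)^2}{4\eps}=\kappa.
\]
Summing \eqref{eq:export} yields $\sum_h(1-\pi_h)m_h\le\kappa\Sigma$. For a donor $i$, it follows that
\[
\sum_hR_{ih}m_h\le m_i+\kappa(q_i-m_i)=\lambda_iq_i-\nu_im_i.
\qedhere
\]
\end{proof}

\begin{definition}[Cell-balanced exchange]
\label{def:exchange}
Fix $\rho\in(0,1]$, a configuration $A$ and a point $z\in\K$. Let $(R,\lambda,\nu)$ be the output of Theorem~\ref{thm:transport} for $q(z)$ and $m(z)$. For $z'=(P',Y')\in\R^{2n^2}$, $i\in[k]$ and $j\in V_h$, define
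\begin{equation}
Q_{A,z}(i,j;z')\deq\rho\,\ind\{i=h\}P'_{a_hj}+R_{ih}Y'_{a_hj}.
\label{eq:rates}
\end{equation}
The \emph{swap rule of $z$} is $Q_A(i,j)\deq Q_{A,z}(i,j;z)$.
\end{definition}

The plan $R$ is computed from $z$ and then held fixed, so \eqref{eq:rates} is linear in $z'$. For every $z'\in\K$, the rates are nonnegative, and Lemma~\ref{lem:balance} gives
\begin{equation}
\sum_{i,j}Q_{A,z}(i,j;z')
=\sum_i\bigl(\rho(1-q_i(z'))+m_i(z')\bigr)
=\sum_i\bigl(\rho(1-q_i(z'))+q_i(z')\bigr)\le k.
\label{eq:total-rate}
\end{equation}
In particular, Definition~\ref{def:exchange} produces a swap rule in the sense of Section~\ref{sec:walk}.

\paragraph{The point associated with a comparator.}
For $O\subseteq\U$ with $|O|=k$, let $\sigma(u)$ be a point of $O$ nearest to $u$, with ties broken in a fixed way. Define $z^O=(P^O,Y^O)\in\K$ by
\[
P^O_{uj}\deq\ind\{j=\sigma(u)\},
\qquad
Y^O_{uj}\deq\ind\{j\in O,\ j\ne\sigma(u)\}.
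\]
This point depends on neither the configuration nor the loss. At every configuration,
\begin{equation}
q_i(z^O)=\ind\{\sigma(a_i)\notin V_i\},
\qquad
m_i(z^O)=\bigl|(O\cap V_i)\setminus\{\sigma(a_i)\}\bigr|.
\label{eq:comparator}
\end{equation}

\section{The Bandit Clustering Algorithm}
\label{sec:algorithm}

We first derive the linear loss and state the algorithm. Section~\ref{sec:estimator} analyzes the estimator, and Section~\ref{sec:regret} bounds the regret. Throughout, the constants are
\begin{equation}
\begin{array}{llll}
\rho=1/2,&\eps=1/4,&\theta\in(0,1/100]&\text{if }p=1,\\[0.2em]
\rho=4^{-p},\quad&\eps=6^{-p}/2,\quad&\theta=6^{-p}/8&\text{if }p>1,
\end{array}
\label{eq:constants}
\end{equation}
and we set
\begin{equation}
\Lambda\deq2(\kappa+2)k,
\qquad
M\deq\frac{(2\kappa+1)\Lambda}{\theta},
\qquad
\eta\deq\frac{\theta}{4M^2}.
\label{eq:parameters}
\end{equation}

\subsection{Algorithm Overview}
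\label{sec:linear}

Fix $A$, $z\in\K$ and the associated triple $(R,\lambda,\nu)$. For each slot, define the linear function
\begin{equation}
g_i(z')\deq(\lambda_i+\theta)q_i(z')-\nu_im_i(z')-\sum_hR_{ih}m_h(z').
\label{eq:g}
\end{equation}
At $z'=z$, this is the slack in \eqref{eq:load} plus $\theta q_i(z)$. The extra term will pay for exploring the deletion of slot $i$. By Theorem~\ref{thm:transport},
\begin{equation}
\theta q_i(z)\le g_i(z)\le(\kappa+1)q_i(z).
\label{eq:g-range}
\end{equation}
For a clustering loss $c$, the \emph{local loss} is the linear function
\begin{equation}
\ell_{c,A,z}(z')
\deq
\sum_{i,j}Q_{A,z}(i,j;z')\bigl(c(A^{i\to j})-c(A)\bigr)
+\sum_ig_i(z')\bigl(c(A^{-i})-c(A)\bigr).
\label{eq:local-loss}
\end{equation}
We identify it with its coefficient vector in $\R^{2n^2}$.

\begin{lemma}
\label{lem:local-basic}
Let $\cL$ be the drift under the swap rule of $z$. Then $\ell_{c,A,z}(z)\ge\cL c(A)$. Moreover, $|\ell_{c,A,z}(z')|\le\Lambda$ for every $z'\in\K$.
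\end{lemma}

\begin{proof}
At $z'=z$, the first sum in \eqref{eq:local-loss} is the drift. The second is nonnegative by \eqref{eq:g-range} and $c(A^{-i})\ge c(A)$.

For $z'\in\K$, Lemma~\ref{lem:balance} and the unit column sums of $R$ give
$\sum_i|g_i(z')|\le(\kappa+1)k+\kappa k+k$. All cost differences lie in $[-1,1]$. Together with \eqref{eq:total-rate}, this yields $|\ell_{c,A,z}(z')|\le(2\kappa+3)k\le\Lambda$.
\end{proof}

The next theorem is the central step. It shows that every comparator makes progress under the local loss, although the transport plan was computed for an unrelated point $z$.

\begin{theorem}
\label{thm:local}
There are constants $\alpha>0$ and $\beta\in(2\theta,1]$, depending only on $p$ and $\theta$, such that
\begin{equation}
\ell_{c,A,z}(z^O)\le\alpha\,c(O)-\beta\,c(A)
\label{eq:local}
\end{equation}
for every clustering loss $c$, configuration $A$, point $z\in\K$ and set $O\subseteq\U$ of size $k$. For $p=1$ one may take
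\[
\alpha=\frac{29}{8}+2\theta,
\qquad
\beta=\frac12-2\theta.
\]
\end{theorem}

\begin{proof}
Both sides of \eqref{eq:local} are linear in $c$, and the argument will not use the bound $c\le1$. We may therefore assume that $c(S)=d(v,S)^p$ for one client $v$. Let $b$ be a slot whose center is nearest to $v$, and let $o$ be a point of $O$ nearest to $v$. Put
\[
d_1\deq d(v,a_b),\quad
d_2\deq d(v,A^{-b}),\quad
d_*\deq d(v,o),\quad
s\deq\sigma(a_b),
\]
\[
\Delta\deq d_2^p-d_1^p\ge0,
\qquad
G\deq d_1^p-d_*^p.
\]
Then $c(A^{-i})=d_1^p+\Delta\ind\{i=b\}$ for every slot $i$.

Call $j\in O$ \emph{secondary} if $j\ne\sigma(a_{\cell(j)})$. In \eqref{eq:local-loss}, combine the last term of \eqref{eq:g} with the second term of \eqref{eq:rates}. This gives $\ell_{c,A,z}(z^O)=\ell_1+\ell_2+\ell_3$, where
\begin{align*}
\ell_1&\deq\rho\sum_{i:\,\sigma(a_i)\in V_i}\bigl(c(A^{i\to\sigma(a_i)})-c(A)\bigr),\\
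\ell_2&\deq\bigl((\lambda_b+\theta)q_b(z^O)-\nu_bm_b(z^O)\bigr)\Delta,\\
\ell_3&\deq\sum_{j\text{ secondary}}\ \sum_iR_{i,\cell(j)}\bigl(c(A^{i\to j})-c(A^{-i})\bigr).
\end{align*}
A term of $\ell_1$ with $i\ne b$ is nonpositive, because $a_b$ stays open. Every term of $\ell_3$ is nonpositive. If $s\in V_b$, then $\ell_2\le0$ by \eqref{eq:comparator}. Finally, if $o$ is secondary, keeping only the terms with $j=o$ gives
\begin{equation}
\ell_3\le\sum_iR_{i,\cell(o)}\bigl(d_*^p-c(A^{-i})\bigr)=-G-R_{b,\cell(o)}\Delta.
\label{eq:secondary}
\end{equation}
We will also use that, by the definition of $\sigma$,
\begin{equation}
d(a_b,s)\le d(a_b,o)\le d_1+d_*.
\label{eq:nearest}
\end{equation}

\paragraph{Case 1: $o\notin V_b$.}
Let $h\deq\cell(o)\ne b$. Then
\begin{equation}
d_2\le d_*+d(o,a_h)\le d_*+d(o,a_b)\le d_1+2d_*.
\label{eq:metric-one}
\end{equation}
If $s\in V_b$, the term of $\ell_1$ with $i=b$ is at most $\rho\Delta$, and $\ell_2\le0$. If $s\notin V_b$, that term is absent, and $\ell_2\le(\kappa+\theta)\Delta$. In both situations the two contribute at most $(\kappa+\theta)\Delta$.

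The remaining terms contribute at most $-\rho G$. Indeed, if $o=\sigma(a_h)$, then $\ell_1$ has a term with $i=h$, and this term is at most $-\rho G$. Otherwise $o$ is secondary, and $\ell_3\le\min\{0,-G\}\le-\rho G$ by \eqref{eq:secondary}. Hence
\begin{equation}
\ell_{c,A,z}(z^O)\le(\kappa+\theta)\bigl((d_1+2d_*)^p-d_1^p\bigr)-\rho G.
\label{eq:case-one}
\end{equation}

\paragraph{Case 2: $o\in V_b$ and $s=o$.}
The term of $\ell_1$ with $i=b$ is at most $-\rho G$, and everything else is nonpositive. Thus \eqref{eq:case-one} holds here as well.

\paragraph{Case 3: $o\in V_b$ and $s\in V_b\setminus\{o\}$.}
By \eqref{eq:nearest},
\begin{equation}
d(v,s)\le2d_1+d_*.
\label{eq:metric-two}
\end{equation}
This bounds the term of $\ell_1$ with $i=b$. Since $\ell_2\le0$ and $o$ is secondary, \eqref{eq:secondary} gives
\begin{equation}
\ell_{c,A,z}(z^O)\le\rho\bigl((2d_1+d_*)^p-d_1^p\bigr)-G.
\label{eq:case-three}
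\end{equation}

\paragraph{Case 4: $o\in V_b$ and $s\notin V_b$.}
The slot $h\deq\cell(s)$ differs from $b$, and $d(s,a_h)\le d(s,a_b)$. By \eqref{eq:nearest},
\begin{equation}
d_2\le d_1+d(a_b,s)+d(s,a_h)\le3d_1+2d_*.
\label{eq:metric-three}
\end{equation}
Now $\ell_1\le0$, the center $o$ is secondary, $q_b(z^O)=1$ and $m_b(z^O)\ge1$. Using \eqref{eq:secondary} and then \eqref{eq:diagonal},
\begin{equation}
\ell_{c,A,z}(z^O)
\le(\lambda_b+\theta-\nu_b-R_{bb})\Delta-G
\le(\eps+\theta)\bigl((3d_1+2d_*)^p-d_1^p\bigr)-G.
\label{eq:case-four}
\end{equation}

\paragraph{The constants.}
For $p=1$ we have $\kappa=25/16$. The right-hand sides of \eqref{eq:case-one}, \eqref{eq:case-three} and \eqref{eq:case-four} are, respectively,
\[
\left(\frac{29}{8}+2\theta\right)d_*-\frac12d_1,
\qquad
\frac32d_*-\frac12d_1,
\qquad
\left(\frac32+2\theta\right)d_*-\left(\frac12-2\theta\right)d_1.
\]
Each is at most $\alpha d_*-\beta d_1$ for the stated constants.

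For $p>1$, use $(y+y')^p\le2^{p-1}(y^p+y'^p)$ with $\rho=4^{-p}$ and $\eps+\theta\le6^{-p}$. This bounds both \eqref{eq:case-three} and \eqref{eq:case-four} by $2d_*^p-d_1^p/2$. For \eqref{eq:case-one}, choose $\delta>0$ with $(\kappa+1)((1+\delta)^{p-1}-1)\le\rho/2$. Convexity gives
\[
(d_1+2d_*)^p\le(1+\delta)^{p-1}d_1^p+(1+1/\delta)^{p-1}2^pd_*^p.
\]
All cases are therefore covered by $\alpha\deq2+(\kappa+1)2^p(1+1/\delta)^{p-1}$ and $\beta\deq\rho/2>2\theta$.
\end{proof}

\paragraph{Bandit estimator.}
The local loss is a linear combination of the costs of feasible actions, which we call \emph{probes}. Index them by $\omega\in([k]\times\U)\cup[k]\cup\{0\}$. The action $B_\omega$ and the coefficient vector $\chi_\omega\in\R^{2n^2}$ of each probe are defined by
\[
\begin{array}{ll}
B_{(i,j)}\deq A^{i\to j},\qquad&\ip{\chi_{(i,j)}}{z'}\deq Q_{A,z}(i,j;z'),\\[0.3em]
B_i\deq A^{-i},&\ip{\chi_i}{z'}\deq g_i(z'),\\[0.3em]
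B_0\deq A,&\chi_0\deq-\sum_{\omega\ne0}\chi_\omega.
\end{array}
\]
The vectors $\chi_\omega$ can be computed from $A$ and $z$ without knowing $c$, and \eqref{eq:local-loss} reads
\begin{equation}
\ell_{c,A,z}=\sum_\omega c(B_\omega)\chi_\omega.
\label{eq:probe-expansion}
\end{equation}
The learner draws one probe with probabilities
\begin{equation}
\gamma_\omega\deq\frac{\ip{\chi_\omega}{z}}{\Lambda}\quad(\omega\ne0),
\qquad
\gamma_0\deq1-\sum_{\omega\ne0}\gamma_\omega,
\label{eq:probe-probabilities}
\end{equation}
plays $B_\omega$, and forms the estimate
\begin{equation}
\wh\ell\deq\frac{c(B_\omega)}{\gamma_\omega}\chi_\omega.
\label{eq:estimator}
\end{equation}

\paragraph{Update.}
Let $\iota$ range over the $2n^2$ coordinates, and let $\K^+$ be the set of points of $\K$ with all coordinates positive. The logarithmic barrier is $\Phi(z)\deq-\sum_\iota\log z_\iota$. Its minimizer on $\K^+$ is the point $z^\circ$ with $P_{uj}=1/n$ and $Y_{uj}=(k-1)/n$, since this point minimizes the contribution of each row subject to the row sum. Define
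\[
F_t(z)\deq\Phi(z)+\eta\sum_{t'<t}\ip{\wh\ell_{t'}}{z},
\qquad
z_t^*\deq\operatorname*{arg\,min}_{z\in\K^+}F_t(z).
\]
The minimizer exists because $\K$ is compact and $\Phi$ diverges as a coordinate tends to zero. The algorithm may use any $z_t\in\K^+$ with
\begin{equation}
|z_{t,\iota}-z^*_{t,\iota}|\le\frac{z_{t,\iota}}{MT}
\qquad\text{for every }\iota.
\label{eq:accuracy}
\end{equation}
Algorithm~\ref{alg:main} collects these steps.

\begin{algorithm}[t]
\small
\caption{Cell-Balanced Swap Bandit}
\label{alg:main}
\KwIn{Distances on $\U$; budget $k$; horizon $T$; parameters \eqref{eq:constants} and \eqref{eq:parameters}.}
Set $z_1=z^\circ$.\;
\For{$t=1,\ldots,T$}{
 Simulate the stopped walk with the swap rule of $z_t$, and let $A_t$ be its output.\;
 Compute the probes $(B_\omega,\chi_\omega,\gamma_\omega)$ for $(A_t,z_t)$, and draw $\omega_t\sim\gamma$.\;
 Play $S_t=B_{\omega_t}$ and observe $c_t(S_t)$.\;
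 Set $\wh\ell_t=c_t(S_t)\chi_{\omega_t}/\gamma_{\omega_t}$.\;
 Compute an approximate minimizer $z_{t+1}$ of $F_{t+1}$ satisfying \eqref{eq:accuracy}.\;
}
\end{algorithm}

\paragraph{Computational complexity.}
The walk takes $O(\theta^{-1}k\log(kT))$ steps, each costing $O(nk)$ operations. For the update, note that $F_t$ is self-concordant on $\K^+$, viewed inside its affine hull. We use two facts about a point $z$ whose Newton decrement is $\delta<1$ \citep[Section~4.1]{nesterov2004}. First,
\[
\Bigl(\sum_\iota(z^*_{t,\iota}/z_\iota-1)^2\Bigr)^{1/2}\le\frac{\delta}{1-\delta}.
\]
Second, a Newton step stays in $\K^+$ and reduces the decrement to at most $\delta^2/(1-\delta)^2$. By the first fact, a decrement of at most $1/(2MT)$ implies \eqref{eq:accuracy}. By Lemma~\ref{lem:estimator} below, passing from $F_t$ to $F_{t+1}$ increases the decrement at $z_t$ by at most $\eta M$, which leaves it below $1/4$. Hence $O(\log\log(MT))$ Newton steps restore the accuracy. Each solves a linear system with $O(n^2)$ variables.

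\subsection{Guarantees for the Estimator}
\label{sec:estimator}

Fix a configuration $A$, a point $z\in\K^+$ and a clustering loss $c$. For $y\in\R^{2n^2}$, write $\|y\|_z\deq\sum_\iota z_\iota|y_\iota|$.

\begin{lemma}
\label{lem:probes}
The numbers \eqref{eq:probe-probabilities} form a probability distribution with $\gamma_0\ge1/2$, and $\|\chi_\omega\|_z\le M\gamma_\omega$ for every probe $\omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:total-rate} and \eqref{eq:g-range}, the numbers $\gamma_\omega$ with $\omega\ne0$ are nonnegative, and their sum is at most $(k+(\kappa+1)k)/\Lambda=1/2$.

The vector $\chi_{(i,j)}$ is nonnegative, so $\|\chi_{(i,j)}\|_z=\Lambda\gamma_{(i,j)}\le M\gamma_{(i,j)}$. For a deletion probe, the triangle inequality and \eqref{eq:load} give
\[
\|\chi_i\|_z
\le(\lambda_i+\theta)q_i(z)+\nu_im_i(z)+\sum_hR_{ih}m_h(z)
\le(2\lambda_i+\theta)q_i(z).
\]
By \eqref{eq:g-range}, this is at most $(2\kappa+1)g_i(z)/\theta=M\gamma_i$. Finally,
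$\|\chi_0\|_z\le\sum_{\omega\ne0}\|\chi_\omega\|_z\le M/2\le M\gamma_0$.
\end{proof}

\begin{lemma}
\label{lem:estimator}
Let $\omega\sim\gamma$, and let $\wh\ell$ be given by \eqref{eq:estimator}. Then $B_\omega$ has at most $k$ centers, and
\[
\E[\wh\ell\,]=\ell_{c,A,z},
\qquad
\|\wh\ell\,\|_z\le Mc(B_\omega),
\qquad
\E[c(B_\omega)]=c(A)+\frac{\ell_{c,A,z}(z)}{\Lambda}.
\]
\end{lemma}

\begin{proof}
Each probe is a tuple of length $k$ or $k-1$. Since all coordinates of $z$ are positive, Lemma~\ref{lem:probes} shows that $\gamma_\omega=0$ implies $\chi_\omega=0$. Unbiasedness therefore follows from \eqref{eq:probe-expansion}. The norm bound is immediate from Lemma~\ref{lem:probes}. For the last identity,
\[
\E[c(B_\omega)]-c(A)
=\frac1\Lambda\sum_{\omega\ne0}\ip{\chi_\omega}{z}\bigl(c(B_\omega)-c(A)\bigr)
=\frac{\ell_{c,A,z}(z)}{\Lambda}.
\qedhere
\]
\end{proof}

\subsection{Regret Analysis}
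\label{sec:regret}

We need the usual bound for following the regularized leader with a barrier \citep{abernethy2008}. The version below holds on every sample path and allows for the error in \eqref{eq:accuracy}.

\begin{lemma}
\label{lem:barrier}
Let $u\in\K$, let $\xi\in(0,1)$, and put $u^\xi\deq(1-\xi)u+\xi z^\circ$. Every run of Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\ip{\wh\ell_t}{z_t-u^\xi}
\le\frac{2n^2\log(1/\xi)}{\eta}+\theta\sum_{t=1}^Tc_t(S_t)+1.
\]
\end{lemma}

\begin{proof}
Fix $t$, and write $r_\iota\deq z^*_{t+1,\iota}/z^*_{t,\iota}$ and $y_\iota\deq\eta z^*_{t,\iota}\wh\ell_{t,\iota}$. By \eqref{eq:accuracy}, $z_t^*\le2z_t$ coordinatewise. Lemma~\ref{lem:estimator} then gives
\begin{equation}
\sum_\iota|y_\iota|\le2\eta Mc_t(S_t)\le\frac12,
\qquad
\sum_\iota y_\iota^2\le4\eta^2M^2c_t(S_t)^2\le\eta\theta c_t(S_t).
\label{eq:y-bounds}
\end{equation}
The function $F_t$ differs from $\Phi$ by a linear term. First-order optimality of $z_t^*$ therefore implies
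$F_t(z_{t+1}^*)\ge F_t(z_t^*)+\sum_\iota(r_\iota-1-\log r_\iota)$. Adding $\eta\langle\wh\ell_t,z_{t+1}^*\rangle$ to both sides yields
\[
F_{t+1}(z_{t+1}^*)
\ge F_t(z_t^*)+\eta\ip{\wh\ell_t}{z_t^*}
+\sum_\iota\bigl((1+y_\iota)(r_\iota-1)-\log r_\iota\bigr).
\]
For $y\ge-1/2$, the function $r\mapsto(1+y)(r-1)-\log r$ is minimized at $r=1/(1+y)$, where its value is $\log(1+y)-y\ge-y^2$. By \eqref{eq:y-bounds}, the last sum is thus at least $-\eta\theta c_t(S_t)$.

Sum over $t$, and use $F_1(z_1^*)=\Phi(z^\circ)$ and $F_{T+1}(z_{T+1}^*)\le F_{T+1}(u^\xi)$. We obtain
\[
\sum_{t=1}^T\ip{\wh\ell_t}{z_t^*-u^\xi}
\le\frac{\Phi(u^\xi)-\Phi(z^\circ)}{\eta}+\theta\sum_{t=1}^Tc_t(S_t).
\]
Since $u^\xi\ge\xi z^\circ$ coordinatewise, $\Phi(u^\xi)-\Phi(z^\circ)\le2n^2\log(1/\xi)$. Finally, \eqref{eq:accuracy} gives $\langle\wh\ell_t,z_t-z_t^*\rangle\le\|\wh\ell_t\|_{z_t}/(MT)\le1/T$ in each round.
\end{proof}

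\begin{theorem}
\label{thm:main}
Let $\alpha$ and $\beta$ be the constants of Theorem~\ref{thm:local}, and let $C\deq\alpha/(\beta-2\theta)$. For every sequence of clustering losses, Algorithm~\ref{alg:main} satisfies
\begin{equation}
\Reg_C(T)\le\frac{1}{\beta-2\theta}\left(\frac{8n^2M^2}{\theta}\log(2\Lambda T)+3\right).
\label{eq:main}
\end{equation}
Consequently, for $T\ge2$ and every $p\ge1$, there is a constant $C_p$ with $\Reg_{C_p}(T)=O_p(n^2k^2\log T)$. For $p=1$, the choices $\theta=1/100$ and $\theta=\zeta/100$, with $\zeta\in(0,1]$, give respectively
\[
\Reg_8(T)=O(n^2k^2\log T),
\qquad
\Reg_{29/4+\zeta}(T)=O(\zeta^{-3}n^2k^2\log T).
\]
\end{theorem}

\begin{proof}
Let $O$ attain $\OPT$, and write $\ell_t\deq\ell_{c_t,A_t,z_t}$. We relate the three quantities
\[
X\deq\E\sum_{t=1}^Tc_t(A_t),
\qquad
W\deq\E\sum_{t=1}^Tc_t(S_t),
\qquad
Z\deq\E\sum_{t=1}^T\ell_t(z_t).
\]

\paragraph{Step 1: bound the local losses from below.}
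Condition on the history before round $t$, which fixes $z_t$. Then $A_t$ is the output of the stopped walk with the swap rule of $z_t$. Lemmas~\ref{lem:walk} and~\ref{lem:local-basic} give $\E[\ell_t(z_t)]\ge-\theta\E[c_t(A_t)]-1/T$. Summing over rounds,
\begin{equation}
J\deq Z+\theta X+1\ge0.
\label{eq:step-one}
\end{equation}

\paragraph{Step 2: compare with the policy of $O$.}
Apply Lemma~\ref{lem:barrier} with $u=z^O$ and $\xi=1/(2\Lambda T)$. The point $u^\xi$ is deterministic. Conditional on the history and on $A_t$, the point $z_t$ is fixed and $\wh\ell_t$ has mean $\ell_t$, by Lemma~\ref{lem:estimator}. Taking expectations therefore gives
\[
Z\le\E\sum_{t=1}^T\ell_t(u^\xi)+\theta W+H+1,
\qquad
H\deq\frac{8n^2M^2}{\theta}\log(2\Lambda T).
\]
By Lemma~\ref{lem:local-basic} and Theorem~\ref{thm:local},
\[
\ell_t(u^\xi)\le\ell_t(z^O)+2\xi\Lambda\le\alpha c_t(O)-\beta c_t(A_t)+\frac1T.
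\]
Thus $Z\le\alpha\OPT-\beta X+\theta W+H+2$. In terms of $J$, this says
\begin{equation}
(\beta-\theta)X+J\le\alpha\OPT+\theta W+H+3.
\label{eq:step-two}
\end{equation}

\paragraph{Step 3: pay for exploration.}
The last identity of Lemma~\ref{lem:estimator} gives $W=X+Z/\Lambda$. Since $Z\le J$, $J\ge0$ and $\Lambda\ge1$, we have $W\le X+J$. Using $0<\beta-\theta\le1$ and \eqref{eq:step-two},
\[
(\beta-\theta)W\le(\beta-\theta)X+J\le\alpha\OPT+\theta W+H+3.
\]
Subtracting $\theta W$ and dividing by $\beta-2\theta$ proves \eqref{eq:main}.

For the asymptotic statements, note that $\Lambda=O_p(k)$ and $M=O_p(k/\theta)$. If $T\ge k$, then $\log(2\Lambda T)=O_p(\log T)$. If $T<k$, the regret is at most $T<k$. Finally, for $p=1$ and $\theta\le1/100$,
\[
C=\frac{29/8+2\theta}{1/2-4\theta}
=\frac{29}{4}+\frac{31\theta}{1/2-4\theta}
\le\frac{29}{4}+68\theta.
\]
This is less than $8$ for $\theta=1/100$, and less than $29/4+\zeta$ for $\theta=\zeta/100$.
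\end{proof}

\begin{remark}
\label{rem:extensions}
The proof gives two further guarantees with the same constants.

First, the feedback may be noisy. Suppose the learner observes any $[0,1]$-valued variable with conditional mean $c_t(S_t)$, for example a single bit, and uses it in \eqref{eq:estimator}. The estimate remains unbiased, and Lemma~\ref{lem:barrier} holds with the observations in place of $c_t(S_t)$. Taking expectations recovers Step~2.

Second, each client $v$ may pay $\varphi_v(d(v,S))^p$, where $\varphi_v$ is an unknown nonnegative, nondecreasing and subadditive function. The triangle inequality enters only through \eqref{eq:metric-one}, \eqref{eq:metric-two} and \eqref{eq:metric-three}, and these remain valid when $\varphi_v$ is applied to each distance. Choosing $\varphi_v(y)=\min\{y,r_v\}$ covers clustering with an unknown outlier penalty for each client.
\end{remark}

\appendix

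\section{Lower Bounds}
\label{app:lower}

This appendix concerns $p=1$. For every nonempty $D\subseteq\U$, introduce a client $v_D$ at distance $1/3$ from the candidates in $D$ and at distance $1$ from the other candidates. Place distinct candidates at distance $2/3$ from each other, and likewise distinct clients. Every triangle has side lengths $(2/3,2/3,2/3)$, or one side $2/3$ and two sides in $\{1/3,1\}$, so this is a metric. The loss of $v_D$ is
\begin{equation}
c_D(S)=\frac13+\frac23\ind\{S\cap D=\varnothing\}.
\label{eq:hard-loss}
\end{equation}
If $n>k$ and $D=\U\setminus O$, then on sets of size $k$ this loss equals $1/3+(2/3)\ind\{S=O\}$. These $\binom nk$ functions are linearly independent, as claimed in Section~\ref{sec:intro}.

The first part of the next proposition uses a parity construction, in the spirit of the lower bounds of \citet{simchowitz2016} for best-of-$K$ bandits.

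\begin{proposition}
\label{prop:lower}
The following hold for every learner, with no limit on its computation.
\begin{enumerate}
\item On some instance, $\Reg_1(T)\ge\frac13\,2^{-k}\min\bigl\{T,\lfloor\frac12\binom nk\rfloor\bigr\}$.
\item If $n\ge2k$ and $T\ge n$, then on some instance $\Reg_C(T)\ge n/8$ for every $C$.
\end{enumerate}
In particular, there is no fixed $\delta>0$ for which $\Reg_1(T)\le\operatorname{poly}(n)T^{1-\delta}$ can be guaranteed.
\end{proposition}

\begin{proof}
It suffices to prove each bound in expectation over a random instance.

For the first part, choose $O$ uniformly among the sets of size $k$. In each round, independently choose $D$ uniformly subject to $|D\cap O|$ being odd, and use the loss \eqref{eq:hard-loss}. The set $O$ always costs $1/3$, the smallest possible value. Any other feasible $S$ omits an element of $O$, so $D\cap S$ is a uniformly random subset of $S$. Its cost is therefore $1$ with probability $2^{-|S|}$, and $1/3$ otherwise.

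Consider a reference run in which every set receives feedback with this distribution. It is independent of $O$, and it can be coupled to agree with the true run until $O$ is first played. Hence $\Prb(S_t=O)\le t/\binom nk$. Every round with $t\le\frac12\binom nk$ contributes at least $\frac12\cdot\frac23\cdot2^{-k}$ to the regret, and no round contributes a negative amount.

For the second part, let all distances on $\U$ be one. Use $k$ phases of $m\deq\lfloor n/(2k)\rfloor$ rounds each, followed by zero losses. In each phase, a single client stays at a candidate chosen uniformly and independently. Then $\OPT=0$. Within a phase, the learner observes the value $1$ until it opens that candidate, and it tries at most $km\le n/2$ candidates. It therefore pays $m$ with probability at least $1/2$. Its expected total cost is at least $km/2\ge n/8$.

For the last statement, take $n=k^2$ and $T=\lfloor\frac12\binom nk\rfloor$ in the first part. The proposed bound would imply $2^{-k}T^\delta\le\operatorname{poly}(k)$. This fails for large $k$, because $\binom nk\ge k^k$.
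\end{proof}

\end{document}
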